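# Exact Control of Legendre Moments in Polynomial Linear Ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Legendre-moment transform turns a linear ensemble into a countable system that can be controlled at best approximately. This paper asks when every finite set of its moments can be controlled exactly. We answer the question for time-invariant ensembles whose matrices are polynomial in one parameter on an interval, with any number of states and inputs. The property holds if and only if the system matrix has no constant eigenvalue and a rank condition holds, which couples the poles of the resolvent to the two endpoints of the interval. We then show that a finite corner of the infinite controllability matrix decides the question. For $n$ states and degrees at most $p$, the first $nN+16n^3p^2$ block columns determine the reachable values of the first $N$ moments. If the first $10n^3p^3$ moments can be assigned, then so can any finite number. The property is therefore open and generic among these ensembles, even with one input.

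## 1. Introduction

In ensemble control, one input is broadcast to a continuum of systems that differ in a parameter. Steering the whole profile is demanding, since it requires the input to separate the spectra of different members [2, 4]. Often only finitely many weighted averages of the population are of interest. It is then natural to ask that these averages be assigned exactly, however many are prescribed.

Moment methods for ensembles were developed in [5, 9]. Ning, Cheng, Zhang, and Li [6] showed that the Legendre moments of a polynomial ensemble obey a banded linear system, and that $L^2$-ensemble controllability amounts to denseness of its controllability subspace. Their uncontrollable oscillator ensemble is detected by a finitely supported orthogonal vector [6, Example 2.10]. For an abstract banded system, no such vector need exist [6, Example 3.3]. Our question is equivalent to asking which polynomial ensembles admit one. Assigning only the zeroth moment is Zuazua's averaged controllability, whose rank condition involves infinitely many columns [10].

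The closest earlier results come from the center problem for Abel equations. Pakovich and Muzychuk [7] solved the polynomial moment problem. In particular, they showed that some nonzero polynomial is orthogonal on $[-1,1]$ to all powers of a polynomial $a$ if and only if $a(1)=a(-1)$. This settles our question for one state and one input. Batenkov and Binyamini [1] bounded the number of powers that must be checked in that case. Monodromy criteria for the vanishing of the moments of a given algebraic integrand appear in [3, 8]. We borrow generating functions and their monodromy from [3, 8], and the use of Wronskians from [1].

In this paper, we solve the existence problem for polynomial matrices, allowing several inputs, reducible characteristic polynomials, and Jordan blocks. The scalar answer does not carry over, because disjoint spectra at the two endpoints are no longer sufficient. Theorem 3.1 gives the necessary and sufficient condition. Theorem 4.1 extends the bound of [1] to matrices, with a larger constant in the scalar case. Theorem 4.2 bounds the number of moments that must be examined. Together, the last two results reduce the question to one rank computation of polynomial size.

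Section 2 formulates the problem and introduces the generating function. Section 3 proves the criterion and evaluates it for several classes of ensembles. Section 4 establishes the finite test, using two estimates proved in the appendices.

## 2. Finite-Moment Controllability of Linear Ensemble Systems

Throughout, we study the ensemble

$$
\frac{d}{dt}x(t,\beta)=A(\beta)x(t,\beta)+B(\beta)u(t),\qquad \beta\in[-1,1],\tag{2.1}
$$

where $x(t,\cdot)\in L^2([-1,1],\mathbb R^n)$ and $u\in L^\infty([0,T],\mathbb R^r)$ with $T>0$. The entries of $A$ and $B$ are real polynomials of degree at most $p$, where $p\ge1$. Let $P_i$ be the normalized Legendre polynomials, and let $m_i(t)=\int_{-1}^1P_i(\beta)x(t,\beta)\,d\beta$.

**Definition 2.1 (Finite-Moment Controllability).** The ensemble (2.1) is *finite-moment controllable* if, for every $N\ge1$ and every initial profile, the vector $(m_0(T),\dots,m_{N-1}(T))$ can be given any value in $\mathbb R^{nN}$ by a suitable input.

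An $L^2$-ensemble controllable system has this property, because a dense subspace projects onto every finite-dimensional subspace. Example 3.6 shows that the converse fails.

### 2.1. Hidden Rows and the Controllability Matrix

Let $\dot m=\hat Am+\hat Bu$ be the moment system of [6]. The $i$th block of $\hat A^k\hat B$ is $\int_{-1}^1P_iA^kB\,d\beta$. We write

$$
\mathrm{Co}_{N,K}=\Big(\int_{-1}^1P_iA^kB\,d\beta\Big)_{0\le i<N,\ 0\le k<K},\qquad \kappa_N=\operatorname{rank}\mathrm{Co}_{N,\infty}.
$$

Let $M=\mathbb C[\beta]^{1\times n}$. We call a row $q\in M$ *hidden* if

$$
\int_{-1}^1q(\beta)A(\beta)^kB(\beta)\,d\beta=0\qquad\text{for all }k\ge0,
$$

and we denote the space of hidden rows by $M_0$.

**Lemma 2.2.** *For every $T>0$, the values of the first $N$ moments reachable from zero form the column space of $\mathrm{Co}_{N,\infty}$, and*

$$
\kappa_N=nN-\dim_{\mathbb C}\{q\in M_0:\deg q<N\}.
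$$

*Hence (2.1) is finite-moment controllable if and only if $M_0=0$.*

*Proof.* The linear functionals of the first $N$ moments are the maps $x\mapsto\int qx\,d\beta$, with $q$ real and $\deg q<N$. On the state reached from zero, such a functional equals

$$
\int_0^T\Big(\int_{-1}^1qe^{(T-t)A}B\,d\beta\Big)u(t)\,dt.
$$

The inner integral is entire in $t$. The functional therefore vanishes for all $u$ exactly when $q$ is hidden, that is, when it annihilates the columns of $\mathrm{Co}_{N,\infty}$. The real and imaginary parts of a hidden row are hidden, which gives the dimension formula. A nonzero initial profile only translates the reachable set. ∎

Definition 2.1 concerns the true moments. Controllability of the truncated moment systems of [6] does not imply it.

**Example 2.3.** Let

$$
A(\beta)=A_0+\beta A_1=\begin{pmatrix}0&0&\beta+\pi\\ \beta-1&0&0\\0&\beta+1&0\end{pmatrix},\qquad B=e_1.
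$$

Then $A^3=aI$ with $a=(\beta^2-1)(\beta+\pi)$. The entry $e_1^\top A^ke_1$ is $a^{k/3}$ when $3\mid k$, and zero otherwise. Since $a(\pm1)=0$, the quadratic row $a'e_1^\top$ is hidden.

The truncation retaining $m_0,\dots,m_{N-1}$ has system matrix $I\otimes A_0+J_N\otimes A_1$, where $J_N$ is the Legendre Jacobi matrix. The eigenvalues of $J_N$ are the zeros $b_i$ of $P_N$, and its eigenvectors have nonzero first entries. The truncation is thus equivalent to the parallel connection of the pairs $(A(b_i),e_1)$.

Each pair is controllable because $b_i\ne\pm1$. Since the $b_i$ are algebraic and $\pi$ is transcendental, $a(b_i)=a(b_j)$ forces $b_i^2=b_j^2$ and $b_i^3-b_i=b_j^3-b_j$, hence $b_i=b_j$. The spectra are therefore disjoint. Every truncation is controllable, although no input affects a certain combination of the first three true moments.

### 2.2. Generating Functions on the Spectral Curve

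For $q\in M$ and large $|z|$, set

$$
H_q(z)=\int_{-1}^1q(zI-A)^{-1}B\,d\beta=\sum_{k\ge0}z^{-k-1}\int_{-1}^1qA^kB\,d\beta.\tag{2.2}
$$

Thus $q$ is hidden exactly when $H_q=0$. For every polynomial $f$, the series gives

$$
H_{qf(A)}=fH_q-(\text{polynomial part of }fH_q).\tag{2.3}
$$

Factor the characteristic polynomial with respect to the *parameter*:

$$
\chi(z,\beta)=\det(zI-A(\beta))=c(z)\prod_{j=1}^{\nu}(\beta-\beta_j(z))^{\mu_j},\qquad d=\sum_j\mu_j\le np.
$$

Here the $\beta_j$ are distinct algebraic functions, holomorphic on a half-plane $U=\{\operatorname{Re}z>R\}$ with $R$ large. They tend to infinity with $z$, because $\chi$ is monic in $z$. We call $\lambda\in\mathbb C$ a *constant eigenvalue* if $\chi(\lambda,\cdot)\equiv0$.

Put $F=\mathbb C(z)$ and $L=F(\beta_1,\dots,\beta_\nu)$. The extension $L/F$ is Galois. Let $X$ be the compact Riemann surface with function field $L$, and regard $U$ as an open subset of $X$. Define

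$$
\phi_j=\frac{\beta_j-1}{\beta_j+1}\in L,\qquad \ell_j=\int_{-1}^1\frac{d\beta}{\beta-\beta_j}=\log\phi_j\quad\text{on }U.
$$

The zeros and poles of the $\phi_j$ form a finite set $S\subset X$, which lies above the eigenvalues of $A(1)$ and $A(-1)$. We record their orders in the integer rows

$$
\delta_j=(\operatorname{ord}_\xi\phi_j)_{\xi\in S}.
$$

Each entry of the integrand in (2.2) has the form

$$
g=G/\chi,\qquad G\in\mathbb C[z,\beta],\quad \deg_zG<n.\tag{2.4}
$$

Let $\rho_j\in L$ be the residue of $g$ at $\beta=\beta_j$. Differentiating a contour integral shows that the residue of $\partial_z^kg$ is $\rho_j^{(k)}=d^k\rho_j/dz^k$. Partial fractions give

$$
\partial_z^kg=\partial_\beta f_k+\sum_j\frac{\rho_j^{(k)}}{\beta-\beta_j},\qquad f_k\in L(\beta).
$$

The Galois group fixes the left side and permutes the terms of the sum. It therefore changes $f_k$ only by terms independent of $\beta$, so $\eta_k=f_k(1)-f_k(-1)$ belongs to $F$. For each $k$, at all but finitely many points of $X$, we obtain

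$$
\int_\Gamma\partial_z^kg\,d\beta=\eta_k+\sum_j\rho_j^{(k)}\int_\Gamma\frac{d\beta}{\beta-\beta_j}\tag{2.5}
$$

for every path $\Gamma$ from $-1$ to $1$ avoiding the values of the $\beta_j$. The next lemma is a version of the monodromy argument of [3, 8].

**Lemma 2.4.** *Let $g$ be as in (2.4), and let $H=\int_{-1}^1g\,d\beta$ on $U$. If $H\in L$, then $\sum_j\rho_j\delta_j=0$. Conversely, this identity implies $H=\eta_0\in F$.*

*Proof.* By (2.5), $H=\eta_0+\sum_j\rho_j\ell_j$. Continuation once around $\xi\in S$ adds $2\pi i\sum_j\rho_j\operatorname{ord}_\xi\phi_j$ to the right side. This increment must vanish if $H\in L$.

Conversely, suppose $\sum_j\rho_j\delta_j=0$. Then $(\rho_j)_j$ is an $L$-linear combination of integer vectors $(k_j)_j$ satisfying $\sum_jk_j\delta_j=0$. For each such vector, $\prod_j\phi_j^{k_j}$ has no zeros or poles on $X$, so it is constant. Hence $\sum_jk_j\ell_j$ is constant on $U$. This constant is zero because $\ell_j\to0$ as $z\to\infty$. Thus $\sum_j\rho_j\ell_j=0$. ∎

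## 3. An Endpoint Criterion for Finite-Moment Controllability

Lemma 2.4 turns rationality of $H_q$ into finitely many linear conditions, and (2.3) converts a rational $H_q$ into a hidden row. We now count the solutions of these conditions.

### 3.1. The General Criterion

Expand the resolvent at $\beta=\beta_j$:

$$
(zI-A(\beta))^{-1}B(\beta)=\sum_{i=1}^{\mu_j}\frac{R_{ji}}{(\beta-\beta_j)^i}+O(1),\qquad R_{ji}\in L^{n\times r}.
$$

Let $R_j$ be obtained by stacking $R_{j1},\dots,R_{j\mu_j}$ vertically. The *endpoint matrix* and its rank are

$$
\mathcal E=\begin{pmatrix}\delta_1\otimes R_1\\ \vdots\\ \delta_\nu\otimes R_\nu\end{pmatrix},\qquad h=\operatorname{rank}_L\mathcal E.
$$

We make $M$ a $\mathbb C[z]$-module by $z\cdot q=qA$. Then $M_0$ is a submodule.

**Theorem 3.1.** *The ensemble (2.1) is finite-moment controllable if and only if $A$ has no constant eigenvalue and $h=d$. When there is no constant eigenvalue, $M_0$ is a torsion-free $\mathbb C[z]$-module of rank $d-h$.*

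*Proof.* Suppose first that $\lambda$ is a constant eigenvalue. Cramer's rule gives a nonzero row $v\in M$ with $vA=\lambda v$ and $\deg v\le(n-1)p$. Since $\deg(vB)\le np$, orthogonality gives

$$
P_iv\in M_0\qquad\text{for all }i>np.\tag{3.1}
$$

Thus the ensemble is not finite-moment controllable.

Now suppose that there is no constant eigenvalue. Then $\det f(A(\beta))\not\equiv0$ for every nonzero polynomial $f$, so $M$ is torsion-free. The map $\sum z^kq_k\mapsto\sum q_kA^k$ identifies $M$ with the quotient of $\mathbb C[z,\beta]^{1\times n}$ by the rows of $zI-A$. Hence

$$
M_F:=F\otimes_{\mathbb C[z]}M=F[\beta]^{1\times n}\big/F[\beta]^{1\times n}(zI-A).
$$

By the Smith normal form, $\dim_FM_F=\deg_\beta\chi=d$. Put $M_L=L\otimes_FM_F$, and define

$$
\rho_j(q)=\operatorname*{Res}_{\beta=\beta_j}q(zI-A)^{-1}B,\qquad \Phi(q)=\sum_j\delta_j\otimes\rho_j(q).
$$

These maps vanish on multiples of $zI-A$, so they are well defined and $L$-linear on $M_L$. We have

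$$
\rho_j(q)=\sum_{i=1}^{\mu_j}\frac{\partial_\beta^{i-1}q(\beta_j)}{(i-1)!}\,R_{ji}.
$$

By Hermite interpolation, the Taylor coefficients in these sums can be prescribed independently. The image of $\Phi$ is therefore the row space of $\mathcal E$, and $\dim_L\ker\Phi=d-h$.

An automorphism $\tau$ of $L/F$ permutes the indices $j$ and the points of $S$, with

$$
\rho_{\tau j}(\tau q)=\tau\rho_j(q),\qquad \operatorname{ord}_{\tau\xi}\phi_{\tau j}=\operatorname{ord}_\xi\phi_j.
$$

So $\ker\Phi$ is Galois invariant. In coordinates given by a basis of $M_F$, its reduced echelon basis is unique and hence has entries in $F$. It follows that $W=M_F\cap\ker\Phi$ has dimension $d-h$ over $F$.

By Lemma 2.4, a row $q\in M$ lies in $W$ exactly when $H_q$ is rational. In particular, $M_0\subset W$. Conversely, multiplying any element of $W$ by a suitable nonzero polynomial gives a row $q\in M\cap W$. If $f$ is a common denominator of the entries of $H_q$, then $qf(A)\in M_0$ by (2.3). Thus $M_0$ spans $W$ and has rank $d-h$. Being torsion-free, it is zero exactly when $h=d$. Lemma 2.2 completes the proof. ∎

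The rank also measures how many moments are lost.

**Corollary 3.2.** *If (2.1) is not finite-moment controllable, then $\kappa_N\le(n-1/p)N+O(1)$. For any ensemble (2.1) in which $A$ has degree $p_A\ge1$ and an invertible leading coefficient,*

$$
\kappa_N=\frac{h}{p_A}N+O(1).
$$

*Proof.* If there is a constant eigenvalue, the first claim follows from (3.1). Otherwise, a nonzero hidden row $q$ gives linearly independent hidden rows $qA^k$ of degree at most $\deg q+kp$.

In the second claim, $d=np_A$ and there is no constant eigenvalue. Choose $d-h$ hidden rows independent over $\mathbb C[z]$. Multiplying them by powers of $A$ gives at least $(d-h)N/p_A-O(1)$ linearly independent hidden rows of degree below $N$.

For the reverse estimate, division by $A$ writes each row of degree below $tp_A$ uniquely as $\sum_{k<t}q_kA^k$ with $\deg q_k<p_A$. This identifies $M$ with $\mathbb C[z]^d$, and those rows with the vectors of degree below $t$. Some projection onto $d-h$ coordinates is injective on $M_0$. The hidden rows of degree below $tp_A$ therefore have dimension at most $(d-h)t$. Now apply Lemma 2.2. ∎

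### 3.2. Single-Input and Prototype Ensembles

With one input, the criterion separates into a pointwise condition and a condition on $\chi$ alone. Put $\Delta(\beta)=\det(B,AB,\dots,A^{n-1}B)$.

**Corollary 3.3.** *Let $r=1$. Then (2.1) is finite-moment controllable if and only if the following conditions hold:*

1. *$\Delta\not\equiv0$, and $A$ has no constant eigenvalue.*
2. *Every $\mu_j$ equals one.*
3. *No product $\prod_j\phi_j^{k_j}$, with integers $k_j$ not all zero, is constant.*

*Proof.* We may assume that there is no constant eigenvalue. Each block of $\mathcal E$ has rank at most one. Thus $h=d$ exactly when conditions 2 and 3 hold and every $R_j$ is nonzero.

Assume condition 2. Then

$$
R_j=\operatorname{adj}(zI-A(\beta_j))B(\beta_j)\big/\partial_\beta\chi(z,\beta_j).
$$

The adjugate is nonzero by Jacobi's formula, so its rows span the one-dimensional left kernel of $zI-A(\beta_j)$. Hence $R_j=0$ exactly when the Hautus matrix $(zI-A(\beta_j),B(\beta_j))$ has rank below $n$.

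If this happens, then $\Delta(\beta_j)=0$, and so $\Delta\equiv0$. Conversely, if $\Delta\equiv0$, the Hautus test fails at infinitely many points of the curve $\chi=0$. For some $j$, the rank then drops at infinitely many points of $X$, and hence identically. ∎

**Corollary 3.4.** *Let $r=1$ and $\Delta\not\equiv0$.*

*(a) If $\chi(\cdot,1)=\chi(\cdot,-1)$, then (2.1) is not finite-moment controllable.*

*(b) If $\chi(\lambda,-1)\,\partial_\beta\chi(\lambda,1)\ne0$ for every eigenvalue $\lambda$ of $A(1)$, then (2.1) is finite-moment controllable.*

*(c) Suppose that $A$ is triangular, with diagonal entries $a_i$ satisfying $a_i'(1)a_i'(-1)\ne0$. Form the undirected multigraph with one edge joining $a_i(-1)$ to $a_i(1)$ for each $i$. Then (2.1) is finite-moment controllable if and only if this graph is a forest. Loops and parallel edges count as cycles.*

*Proof.* Part (a) follows from Corollary 3.3 and the identity $\prod_j\phi_j^{\mu_j}=\chi(z,1)/\chi(z,-1)$.

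The other parts use the following observation. Let $\tilde\chi$ divide $\chi$, and let $\psi$ be an irreducible factor of $\tilde\chi$. Suppose that, for some $\lambda\in\mathbb C$ and $\varepsilon=\pm1$,

$$
\psi(\lambda,\varepsilon)=0,\qquad \partial_\beta\tilde\chi(\lambda,\varepsilon)\ne0,\qquad \tilde\chi(\lambda,-\varepsilon)\ne0.
$$

At a point $\xi$ above $\lambda$, exactly one root $\beta_j$ of $\tilde\chi$, counted with multiplicity, takes a value in $\{1,-1\}$. It is a root of $\psi$. Among the roots of $\tilde\chi$, it is the only one with $\operatorname{ord}_\xi\phi_j\ne0$. The Galois group is transitive on the roots of $\psi$, so each of them has such a point. Consequently, these roots are simple in $\tilde\chi$, and they occur in no linear relation among the rows $\delta_j$ belonging to $\tilde\chi$.

In (b), there is no constant eigenvalue. Every irreducible factor of $\chi$ vanishes at some point $(\lambda,1)$, because $\chi$ is monic in $z$. The observation with $\tilde\chi=\chi$ gives conditions 2 and 3.

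In (c), the product of the $\phi_j$ belonging to the factor $z-a_i$ is $(z-a_i(1))/(z-a_i(-1))$. If two diagonal entries coincide, then condition 2 fails and the graph has a cycle. Suppose they are distinct, so that condition 2 holds. A cycle gives a product of these quotients, with exponents $\pm1$, equal to one. This violates condition 3.

If the graph is a forest and a relation exists, let $\tilde\chi$ be the product of the factors $z-a_i$ that occur in it. The corresponding subforest has a leaf $\lambda=a_i(\varepsilon)$. The observation excludes this factor from the relation, a contradiction. ∎

For the prototype ensemble of [6], the criterion is explicit with any number of inputs.

**Corollary 3.5.** *Let $A(\beta)=\beta A_1$, and let $B$ be constant. Then (2.1) is finite-moment controllable if and only if $A_1$ is invertible and $\operatorname{rank}\Pi B=\operatorname{rank}\Pi$ for the spectral projector $\Pi$ onto each generalized eigenspace of $A_1^2$.*

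*Proof.* There is a constant eigenvalue exactly when $A_1$ is singular. Otherwise, let $\lambda_j$ be the distinct eigenvalues of $A_1$, with spectral projectors $\Pi_{\lambda_j}$. Then $d=n$, and

$$
\beta_j=\frac z{\lambda_j},\qquad \phi_j=\frac{z-\lambda_j}{z+\lambda_j},\qquad R_{ji}=-A_1^{-1}(zA_1^{-1}-\beta_jI)^{i-1}\Pi_{\lambda_j}B.
$$

Thus $R_j$ has the same row space as $\Pi_{\lambda_j}B$. For $i\ne j$, the rows $\delta_i$ and $\delta_j$ are opposite if $\lambda_i=-\lambda_j$, and have disjoint supports otherwise. The spectral projectors of $A_1^2$ are $\Pi=\Pi_\lambda+\Pi_{-\lambda}$, where a missing term is zero. Therefore $h=\sum_\Pi\operatorname{rank}\Pi B$, while $d=\sum_\Pi\operatorname{rank}\Pi$. ∎

By comparison, uniform ensemble controllability of this prototype requires $\operatorname{rank}B=n$ [4].

**Example 3.6.** The ensemble with $A=\beta\operatorname{diag}(1,\dots,n)$ and $B=(1,\dots,1)^\top$ is finite-moment controllable. For $n\ge2$ it is not $L^2$-ensemble controllable, since every state reached from zero satisfies $x_1(\beta)=x_2(\beta/2)$.

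For $A=\operatorname{diag}(\beta,\beta^3)$ and $B=(1,1)^\top$, the spectra of $A(1)$ and $A(-1)$ are disjoint. Nevertheless, the graph has two parallel edges, and $(1,-3\beta^2)$ is hidden.

For the oscillator of [6, Example 2.10], we have $A_1^2=-I$ and $h=1$. Hence $\kappa_N=N+O(1)$ out of a possible $2N$.

## 4. Finite Truncation of the Controllability Matrix

The Cayley–Hamilton theorem does not apply to $\hat A$, so Lemma 2.2 involves infinitely many rows and columns. We bound the number needed of each by counting poles on $X$.

For $f\in L$, define the normalized pole order

$$
\omega_\xi(f)=-\frac{\operatorname{ord}_\xi f}{[L:F]},\qquad \omega_\xi(0)=-\infty.
$$

We regard $\omega(f)$ as a function on $X$, and write $\|w\|=\sum_\xi w(\xi)$ for a nonnegative, finitely supported function $w$. With $w_0=\max(0,\omega(z))$, we have

$$
\sum_{\xi\in X}\omega_\xi(f)=0\quad(f\ne0),\qquad \|w_0\|=1.\tag{4.1}
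$$

A point $\xi$ is *finite* if $z(\xi)\ne\infty$. Put $\Theta(z)=\chi(z,1)\chi(z,-1)$. At finite points, the numbers $-\omega_\xi(\Theta)$ are nonnegative and have sum $2n$.

Suppose $d\ge1$. Lemma B.1, applied to $\chi(z,\cdot)$, provides arcs $\Gamma$ depending on $z$ such that, near any finite point,

$$
\int_\Gamma\partial_z^kg\,d\beta=O\big(|\Theta(z)|^{-k-1}\big).\tag{4.2}
$$

Indeed, $\chi^{k+1}\partial_z^kg$ is a polynomial, the arcs lie in the unit disc and have length at most $\pi$, and locally $|\Theta|\le C\min_\pm|\chi(z,\pm1)|$.

### 4.1. Bounding the Number of Columns

**Theorem 4.1.** *For every ensemble (2.1) and every $N\ge1$,*

$$
\kappa_N=\operatorname{rank}\mathrm{Co}_{N,K(N)},\qquad K(N)=nN+16n^3p^2.
$$

*Proof.* Let $\deg q<N$, and let $H$ be a nonzero entry of $H_q$, with a zero of order $k_0$ at infinity. By (2.2), it suffices to show that $k_0\le K(N)$, since the finite and infinite matrices then have the same left kernel.

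Write $H=\int_{-1}^1g\,d\beta$ as in (2.4), with $\deg_\beta G\le D=N-1+np$. If $d=0$, then $H$ is rational with denominator of degree at most $n$, so $k_0\le n$.

Suppose $d\ge1$. With the functions of Lemma A.1, set

$$
E=\sum_{j=1}^\nu\big(Dw_j+(d+1)\epsilon_j\big),\qquad \|E\|\le nD+6nd(d+1).
$$

Renumber the residues so that $\rho_1,\dots,\rho_s$ form a basis of their span over $\mathbb C$, where $0\le s\le d$. Define

$$
\mathcal W=\det\big(\rho_1^{(k)},\dots,\rho_s^{(k)},\eta_k\big)_{k=0}^{s}\in L.
$$

The integrals on the right of (2.5) do not depend on $k$. By column operations, the last column can therefore be replaced pointwise by $(\int_\Gamma\partial_z^kg\,d\beta)_k$, for any admissible path $\Gamma$. In particular, on $U$ the determinant is the Wronskian of $\rho_1,\dots,\rho_s,H$.

If $\mathcal W=0$, then $H$ is a constant linear combination of the residues. Lemma 2.4 shows that $H$ is rational, and Lemma A.1 gives $\omega(H)\le E$. Thus $H$ has at most $\|E\|$ poles, and $k_0\le\|E\|$.

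Suppose $\mathcal W\ne0$. By Lemma A.1, the cofactors of the last column satisfy $\omega\le E$. Near a point above infinity, choose $\Gamma=[-1,1]$. The entries of the last column become $H^{(k)}=O(|z|^{-k_0})$, so

$$
\omega_\xi(\mathcal W)\le E(\xi)-k_0w_0(\xi).
$$

At a finite point, (4.2) gives

$$
\omega_\xi(\mathcal W)\le E(\xi)-(d+1)\omega_\xi(\Theta).
$$

Summing and using (4.1), we obtain $k_0\le\|E\|+2n(d+1)$.

In both cases, writing $\sigma=np$ and using $d\le\sigma$,

$$
k_0\le nD+n(d+1)(6d+2)\le n(N+6\sigma^2+9\sigma+1)\le K(N).\qquad∎
$$

The leading term $nN$ is optimal, since the first ensemble in Example 3.6 has one input and $\kappa_N=nN$. The case $N=1$ gives a finite test for averaged controllability of (2.1).

### 4.2. Bounding the Number of Moments

**Theorem 4.2.** *Let $N_0=10n^3p^3$. The ensemble (2.1) is finite-moment controllable if and only if*

$$
\operatorname{rank}\mathrm{Co}_{N_0,K(N_0)}=nN_0.
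$$

*Proof.* (Necessity): This follows from Lemma 2.2 and Theorem 4.1.

(Sufficiency): Suppose the ensemble is not finite-moment controllable, and put $\sigma=np$. We construct a nonzero hidden row of degree below $10\sigma^3$. If there is a constant eigenvalue, (3.1) provides one of degree at most $2\sigma$. Assume there is none, so that $h<d$ by Theorem 3.1.

Since $\chi$ annihilates $M_F$, this space has a basis $q_1,\dots,q_d\in M$ of rows of degree below $d$. Apply Lemma A.1 with $D=2\sigma-1$, and put

$$
E_0=\sum_{j=1}^\nu(Dw_j+\epsilon_j),\qquad \|E_0\|\le n(8\sigma-1).
$$

All entries of $\rho_j(q_i)$, and hence of $\Phi(q_i)$, satisfy $\omega\le E_0$.

After renumbering, choose a minimal $L$-linearly dependent family $\Phi(q_1),\dots,\Phi(q_{s+1})$, where $s\le d-1$. Its relations form a line, which is Galois invariant because $\ker\Phi$ is. We can therefore write

$$
\sum_{i=1}^{s+1}f_i(z)\Phi(q_i)=0
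$$

with polynomials $f_i$ having no common zero.

By Cramer's rule, $(f_i)_i$ is proportional to a vector of signed $s\times s$ minors, each satisfying $\omega\le sE_0$. By (4.1), the sum $\sum_\xi\max_i\omega_\xi(f_i)$ is unchanged when the vector is rescaled. For polynomials with no common zero, this sum is their largest degree. Hence

$$
\max_i\deg f_i\le(\sigma-1)\|E_0\|.
$$

The row $q=\sum_iq_if_i(A)$ is nonzero and satisfies $\Phi(q)=0$. By Lemma 2.4, each entry of $H_q$ equals the corresponding rational function $\eta_0$.

It remains to bound the denominator of $H_q$. At finite points, the entries of $\rho_j(q)=\sum_if_i\rho_j(q_i)$ satisfy $\omega\le E_0$. Use (2.5) with $k=0$ and the arcs in (4.2). The integral $\int_\Gamma d\beta/(\beta-\beta_j)$ has real part $\log|\phi_j|$. Its imaginary part is the change of argument along a circular arc or segment, so it has modulus at most $2\pi$. These integrals thus grow at most logarithmically in a local coordinate and cannot increase a pole order.

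It follows that every entry $H$ of $H_q$ satisfies

$$
\omega_\xi(H)\le E_0(\xi)-\omega_\xi(\Theta)
$$

at finite points. The least common denominator $f$ of the entries therefore has degree at most $\|E_0\|+2n$.

The row $qf(A)$ is hidden by (2.3), and it is nonzero because $M$ is torsion-free. Its degree is at most

$$
\sigma-1+p\big(\sigma\|E_0\|+2n\big)\le8\sigma^3-\sigma^2+3\sigma-1<10\sigma^3.\qquad∎
$$

**Corollary 4.3.** *Fix $n,r,p\ge1$. The ensembles (2.1) that are not finite-moment controllable form a proper real algebraic subset of the coefficient space. In particular, finite-moment controllability holds on an open dense set of full measure, even when $r=1$.*

*Proof.* By Theorem 4.2, failure is equivalent to the vanishing of the maximal minors of one finite matrix. These minors are polynomials in the coefficients of $A$ and $B$. They do not all vanish for the first ensemble in Example 3.6, with zero columns appended to $B$. ∎

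## 5. Conclusion

For time-invariant linear ensembles that are polynomial in one parameter, exact control of all finite sets of Legendre moments is characterized by the absence of constant eigenvalues and the rank of the endpoint matrix. The property is strictly weaker than $L^2$-ensemble controllability, and it does not follow from controllability of the truncated moment systems. It is decided by a corner of polynomial size in the infinite controllability matrix and holds generically with one input. When it fails, a positive fraction of the moment directions is lost. We do not claim that $N_0$ or the additive term in $K(N)$ is optimal.

## Appendix A. Pole Orders of Residues

**Lemma A.1.** *Suppose $d\ge1$. There are nonnegative, finitely supported functions $w_j,\epsilon_j$ on $X$, for $1\le j\le\nu$, which depend only on $\chi$ and satisfy*

$$
\sum_{j=1}^\nu\|w_j\|\le n,\qquad \sum_{j=1}^\nu\|\epsilon_j\|\le6nd,
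$$

*such that, for every $g$ in (2.4) with $\deg_\beta G\le D$ and every $k\ge0$,*

$$
\omega(\rho_j^{(k)})\le Dw_j+(k+1)\epsilon_j.
$$

*Proof.* Put $w_j=\max(0,\omega(\beta_j))$. For a polynomial in $\beta$, let $\omega$ denote the maximum over its coefficients. Gauss's lemma gives

$$
\omega(\chi)=\omega(c)+\sum_j\mu_jw_j.\tag{A.1}
$$

The function $\gamma=nw_0-\omega(\chi)$ is nonnegative. Summing (A.1) over $X$ yields

$$
\|\gamma\|+\sum_j\mu_j\|w_j\|=n.\tag{A.2}
$$

For $i\ne j$, the function $\alpha_{ij}=w_i+w_j-\omega(\beta_i-\beta_j)$ is nonnegative, and $\|\alpha_{ij}\|=\|w_i\|+\|w_j\|$ by (4.1). Define

$$
\epsilon_j=\gamma+2d\,w_j+\sum_{i\ne j}(\mu_i+\mu_j)\alpha_{ij}.
$$

We have

$$
\sum_j\sum_{i\ne j}(\mu_i+\mu_j)\|\alpha_{ij}\|\le2\sum_j(d+\nu\mu_j)\|w_j\|\le4d\sum_j\mu_j\|w_j\|.
$$

Together with (A.2), this proves the first two bounds.

Put $b=k+1$. By induction, $\partial_z^kg=G_k/\chi^b$, with $\deg_zG_k\le bn$ and $\deg_\beta G_k\le D+kd$. The residue $\rho_j^{(k)}$ is the coefficient of $y^{b\mu_j-1}$ in

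$$
G_k(z,\beta_j+y)\;c^{-b}\prod_{i\ne j}(\beta_j-\beta_i+y)^{-b\mu_i}.
$$

The coefficients of the first factor satisfy $\omega\le bnw_0+(D+kd)w_j$. By (A.1),

$$
\omega(c^{-b})=-b\,\omega(\chi)+b\sum_i\mu_iw_i.
$$

For $l<b\mu_j$, the coefficient of $y^l$ in the $i$th factor of the product is a constant multiple of $(\beta_j-\beta_i)^{-b\mu_i-l}$. It therefore satisfies

$$
\omega\le b\mu_i(\alpha_{ij}-w_i)+b\mu_j\alpha_{ij}.
$$

Adding these estimates gives

$$
\omega(\rho_j^{(k)})\le b\gamma+(D+kd+b\mu_j)w_j+b\sum_{i\ne j}(\mu_i+\mu_j)\alpha_{ij}\le Dw_j+b\epsilon_j.\qquad∎
$$

## Appendix B. Arcs Avoiding the Zeros of a Polynomial

**Lemma B.1.** *For each $d\ge1$ there is $c_d>0$ with the following property. If $f$ is a polynomial of degree at most $d$ and $f(1)f(-1)\ne0$, then there is a circular arc or segment $\Gamma$ from $-1$ to $1$, in the closed unit disc, on which*

$$
|f|\ge c_d\min(|f(1)|,|f(-1)|).
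$$

*Proof.* The map $\beta=(\zeta-1)/(\zeta+1)$ takes rays from the origin in the closed right half-plane to such arcs. Write

$$
(\zeta+1)^df(\beta)=f(1)\prod_{i=1}^d(\zeta-\zeta_i).
$$

At $\zeta=0$, this polynomial equals $f(-1)$, so the $\zeta_i$ are nonzero.

Put $\theta=\pi/(2d+2)$. Since $2d\theta<\pi$, one of the rays makes an angle at least $\theta$ with every $\zeta_i$. On this ray, $|\zeta-\zeta_i|\ge\sin\theta\,\max(|\zeta|,|\zeta_i|)$. Hence

$$
|\zeta+1|^d\,|f(\beta)|\ge(\sin\theta)^d\max\big(|f(1)|\,|\zeta|^d,\ |f(-1)|\big).
$$

As $|\zeta+1|\le2\max(1,|\zeta|)$, we may take $c_d=(\tfrac12\sin\theta)^d$. ∎
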